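# Sketch Then Correct: Lossless Kernel Testing in Near-linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation test based on the maximum mean discrepancy (MMD) takes order $N^2d$ time on $N$ points in $\mathbb R^d$. Compress Then Test and its successors recover its worst-case detection rate faster, but they need tail or spectral conditions or pay a cost exponential in $d$. We introduce Sketch Then Correct (STC), which reproduces the output of the test itself. Consider a Gaussian, Laplace, Matérn or inverse multiquadric kernel with the median-heuristic bandwidth, and a fixed number of permutations. On every dataset whose dimension is of smaller order than both sample sizes, STC runs in $\widetilde O(Nd)$ time and returns the same p-value as the quadratic-time test with probability $1-o(1)$. The two power functions therefore agree up to $o(1)$, with no tail, smoothness or spectral assumption. In the same time, STC detects separations as much as a factor $d^{1/4}$ below the worst-case boundary. No test can do so while reading $o(Nd)$ input entries.

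## 1 Introduction

The MMD test of Gretton et al. (2012) compares samples of sizes $m\le n$ using order $N^2$ kernel evaluations, where $N=m+n$. Domingo-Enrich, Dwivedi and Mackey (2023, Thm. 1) proved that their Compress Then Test (CTT) procedure detects MMD separations of order
$$m^{-1/2}\,(1+\mathsf R/2^{\mathfrak g})\tag{1}$$
with $\widetilde O(4^{\mathfrak g}N)$ evaluations. The inflation factor $\mathsf R$ is bounded by $(\log m)^{O(d)}$ for subexponential distributions and by a power of $m$ for heavy-tailed ones. Later work weakened these conditions (Sec. 2).

The rate $m^{-1/2}$ is minimax optimal, but attaining it is much weaker than matching the quadratic-time test. A rate leaves constant factors undetermined. Moreover, in high dimensions the quadratic-time test can detect separations of order $d^{-1/4}m^{-1/2}$ (Prop. 2; see also Ramdas et al., 2015). A guarantee of the form (1) then asks for $\sqrt d$ times more data than necessary, even if $\mathsf R=0$.

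Our first contribution closes this gap. We construct a test with exact size whose p-value coincides with that of the quadratic-time test, except with a probability that we bound on every fixed dataset (Thm. 1). For standard radial kernels with the median heuristic and $d=o(m)$, this probability tends to zero and the runtime is $\widetilde O(Nd)$ (Cor. 1). The proof has three parts:

- an estimate of the sample MMD with error $\varepsilon$, computed in time $\widetilde O(Nd+\varepsilon^{-2})$;
- an anti-concentration inequality for the permutation distribution;
- a proof that the median heuristic keeps this distribution spread out on every dataset.

Our second contribution is a power guarantee for all distributions and all dimensions (Thm. 2). For translation-invariant kernels it removes $\mathsf R$ from (1), and for equal sample sizes it also lowers the leading term. Finally, we show that the runtime is optimal up to logarithmic factors (Prop. 2).

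## 2 Kernel Two-sample Testing

We observe independent i.i.d. samples $\mathbb X=(X_i)_{i\le m}$ from $\mathbb P$ and $\mathbb Y=(Y_j)_{j\le n}$ from $\mathbb Q$ on $\mathbb R^d$, with $2\le m\le n$, and test whether $\mathbb P=\mathbb Q$. The pooled sample is $Z_1,\dots,Z_N$. The kernel is translation invariant and normalized:
$$k(x,y)=\int e^{\mathrm i\omega^\top(x-y)}\,d\mu(\omega)$$
for a symmetric probability measure $\mu$. We call $k$ *radial* if $\mu$ is rotation invariant. The feature map $\varphi(x)=k(x,\cdot)$ has norm one, and $\mathrm{MMD}(\mathbb P,\mathbb Q)=\|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi\|$. For the empirical distributions,
$$\mathrm{MMD}^2(\mathbb X,\mathbb Y)=\int|\psi|^2d\mu,\qquad \psi(\omega)=\frac1m\sum_ie^{\mathrm i\omega^\top X_i}-\frac1n\sum_je^{\mathrm i\omega^\top Y_j}.\tag{2}$$

For a distribution $\mathbb S$, let $\Sigma_{\mathbb S}$ be the covariance operator of $\varphi$ under $\mathbb S$, and put $h(\mathbb S)=\|\Sigma_{\mathbb S}\|_{\rm HS}\le1$. Write $\bar{\mathbb P}=(m\mathbb P+n\mathbb Q)/N$, and let $\hat{\mathbb P}$ be the pooled empirical distribution. The *effective rank* of the data is
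$$r=h(\hat{\mathbb P})^{-2}=N^2/\|\Pi\mathbf K\Pi\|_F^2\in[1,\infty],$$
where $\mathbf K$ is the pooled kernel matrix and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

We charge unit cost for real arithmetic, elementary functions and scalar random draws, including a draw of $\|\omega\|$ under $\mu$ for radial $k$. A draw of $\omega\sim\mu$ costs $O(d)$. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $d$ and the inverse accuracy and failure parameters. The letter $C$ denotes universal constants.

**The complete test.** Let $M_0=\mathrm{MMD}(\mathbb X,\mathbb Y)$, and let $M_1,\dots,M_{\mathcal B}$ be the same statistic after independent uniform permutations of the pooled sample. With an independent $U\sim\mathrm{Unif}(0,1)$, set
$$p=\frac{\#\{b\ge0:M_b>M_0\}+U\cdot\#\{b\ge0:M_b=M_0\}}{\mathcal B+1}.\tag{3}$$
The complete test rejects when $p\le\alpha$.

**Compression and Nyström tests.** Carrell et al. (2025) replaced the CTT inflation factor by a quantity governed by eigenvalue decay. For the Gaussian kernel, their bounds are exponential in the ambient or intrinsic dimension. Chatalic et al. (2025) attain the rate $m^{-1/2}$ by Nyström approximation, at a cost governed by the effective dimension.

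**Random feature tests.** Zhao and Meng (2015) estimated (2) with random Fourier features (Rahimi and Recht, 2007). Choi and Kim (2024) proved that this attains optimal rates in subquadratic time for restricted classes of alternatives. Ahle et al. (2020) gave sketches of the Gaussian kernel that avoid exponential dependence on $d$, at a cost polynomial in the radius of the data.

**Fast summation tests.** The closest work is that of Choi, Pandey and Sarkar (2026). For several product kernels, they compute the complete statistic to high precision in $N(\log N)^{O(d)}$ time without tail conditions. They bound the resulting power by that of complete tests with shifted thresholds. Their method covers small bandwidths and is subquadratic when $d=o(\log N/\log\log N)$.

| Test | Guarantee | Conditions | Runtime |
|---|---|---|---|
| CTT | separation $m^{-1/2}$ | standard kernels, subexponential tails | $N(\log N)^{O(d)}$ |
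| Choi et al. (2026) | complete test with shifted threshold | product kernels | $N(\log N)^{O(d)}$ |
| STC (Cor. 1) | same p-value as the complete test, with probability $1-o(1)$ | kernels (5), median heuristic, $d=o(m)$ | $\widetilde O(Nd)$ |
| STC (Thm. 2) | separation $\sqrt{(h(\bar{\mathbb P})+d^{-1/2})/m}$ | radial kernels, $m=n$ | $\widetilde O(Nd)$ |

*Table 1: Guarantees and runtimes for fixed level, power and $\mathcal B$.*

## 3 Sketch Then Correct

Sec. 3.1 constructs our estimate of the sample MMD, and Sec. 3.2 analyzes the resulting test.

### 3.1 MMD estimation with CorrectedMMD

Fix an accuracy $\varepsilon\in(0,1]$ and set
$$J=\lceil\log_2N\rceil,\qquad\Lambda=\log(2^{18}/\varepsilon^4),\qquad L=\lceil2^{16}J\Lambda/(N\varepsilon^2)\rceil.$$
A *batch* $\Omega$ is a list of $L$ pairwise independent frequencies with a common law $\mu'$ satisfying $d_{\rm TV}(\mu',\mu)\le\varepsilon^2/16$. We write $\Omega[f]$ for the average of $f$ over $\Omega$. To *evaluate* a batch at $x$ is to compute $\omega^\top x$ for all $\omega\in\Omega$. Independent draws from $\mu$ form a batch that costs $O(dL)$ to generate or evaluate. Radial kernels admit a cheaper one.

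**Lemma 1 (Fast batches).** *For radial $k$, there is a batch that can be generated in implicit form, and evaluated at any point, in $\widetilde O(d+L)$ time.*

Structured frequencies go back to Le, Sarlós and Smola (2013), whose row rescaling we use. Mahabadi, Silwal and Wagner (2026) obtained near-linear-time Fourier features with strongly concentrated kernel estimates. We need to control averages of other functions of the frequencies, so App. A proves pairwise independence directly. The construction adapts Toeplitz hashing (Mansour, Nisan and Tiwari, 1990) to the unitary group.

The sketch $\Omega[|\psi|^2]$ alone can miss the signal, because $|\psi|^2$ may be concentrated on rare frequencies. However, a large value of $|\psi(\omega)|$ is visible in a small subsample. We therefore correct the sketch by examining many more batches on small subsamples.

A *level-$j$ subsample* $\mathcal S$ is a list of $2^j$ independent uniform draws $(x,y)$ from $\mathbb X\times\mathbb Y$. For $j'\le j$, let $\psi_{j'}(\omega,\mathcal S)$ be the average of $e^{\mathrm i\omega^\top x}-e^{\mathrm i\omega^\top y}$ over the first $2^{j'}$ draws. Define
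$$\tau_j=\sqrt{8\Lambda/2^j},\qquad H_j=(|\psi_j|-\tau_j)_+^2,\qquad F_j=H_j-H_{j-1}.$$

> **Algorithm 1: CorrectedMMD$(\mathbb X,\mathbb Y,\varepsilon,\delta)$**
>
> 1. Draw a batch $\Omega_0$. For $1\le j\le J$ and $1\le t\le2^{J-j}$, draw a batch $\Omega_{jt}$ with the same law and a level-$j$ subsample $\mathcal S_{jt}$. All these draws are independent.
> 2. Compute
> $$\hat V=\Omega_0[|\psi|^2]+\sum_{j=1}^J2^{j-J}\sum_{t=1}^{2^{J-j}}\Big(\Omega_{jt}[F_j(\cdot,\mathcal S_{jt})]-\Omega_0[F_j(\cdot,\mathcal S_{jt})]\Big).\tag{4}$$
> 3. Return the median of $2\lceil4\log(1/\delta)\rceil+1$ independent copies of $\sqrt{\max(\hat V,0)}$.

**Lemma 2 (Quality of CorrectedMMD).** *For arbitrary point sequences $\mathbb X,\mathbb Y$ and $\delta\in(0,1)$, Alg. 1 returns a value within $\varepsilon$ of $\mathrm{MMD}(\mathbb X,\mathbb Y)$ with probability at least $1-\delta$. Its runtime is $\widetilde O(Nd+\varepsilon^{-2})$ for radial $k$ and $\widetilde O(Nd+d\varepsilon^{-2})$ in general.*

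The telescoping sum in (4) is a multilevel Monte Carlo scheme (Giles, 2008), and its allocation of effort follows Levin's work investment strategy (see Goldreich, 2017). The two batches in each difference share a subsample. This cancels the subsampling noise common to all frequencies, much as in multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016), so that the whole variance shrinks like $1/L$. The proof is in App. B.

### 3.2 Sketch Then Correct

> **Algorithm 2: STC$(\mathbb X,\mathbb Y,\mathfrak g,\delta,\mathcal B,\alpha)$, with real $\mathfrak g\ge0$**
>
> 1. Set $\varepsilon=2^{-\mathfrak g}/\sqrt m$. Draw $U$ and $\mathcal B$ permutations as in the complete test.
> 2. For $b=0,\dots,\mathcal B$, compute an estimate $\hat M_b$ of $M_b$ by an independent run of Alg. 1.
> 3. Compute $\hat p$ by (3) with $\hat M_b$ in place of $M_b$. Reject if $\hat p\le\alpha$.

By Lem. 2, the runtime is $\widetilde O(\mathcal B(Nd+4^{\mathfrak g}m))$ for radial $k$ and $\widetilde O(\mathcal Bd(N+4^{\mathfrak g}m))$ in general.

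**Proposition 1 (Exactness of STC).** *If $\mathbb P=\mathbb Q$, STC rejects with probability exactly $\alpha$. This remains true if $k$ is chosen from the unordered pooled sample, possibly at random.*

Our main theorem compares STC with the complete test run on the same permutations and the same $U$.

**Theorem 1 (STC reproduces the complete test).** *Fix any dataset, with effective rank $r$, and let*
$$\eta(r)=C\Big(\frac{r\log m}{4^{\mathfrak g}}\Big)^{1/4}+C\Big(\frac rm\Big)^{1/9}+2\delta.$$
*Then $\mathbb E|\hat p-p|\le\eta(r)$ and $\Pr(\hat p\ne p)\le\mathcal B\,\eta(r)$.*

When $\hat p=p$, the two tests agree at all levels simultaneously. The proof in App. D shows that a permuted statistic rarely falls within $2\varepsilon$ of the observed one. It uses only $\|\varphi\|\le1$ and the accuracy in Lem. 2, so it also applies to other bounded kernels and other MMD estimates.

It remains to control $r$. Consider the kernels
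$$k(x,y)=\int e^{-t\|x-y\|^2/\lambda^2}\,d\nu(t),\tag{5}$$
where $\nu$ is a fixed probability measure on $(0,\infty)$. These are radial and include the Gaussian, Laplace, Matérn and inverse multiquadric kernels. Call $\lambda>0$ *central* if, for independent $Z,Z'\sim\hat{\mathbb P}$,
$$\Pr(\|Z-Z'\|\le\lambda)\ge\tfrac14\quad\text{and}\quad\Pr(\|Z-Z'\|\ge\lambda)\ge\tfrac14.$$
The median pairwise distance satisfies both inequalities. By Hoeffding's inequality, so does the median of $O(\log(1/\delta))$ sampled distances, with probability at least $1-\delta$. As always with the median heuristic, the value must be positive to define a kernel.

**Lemma 3 (Effective rank under the median heuristic).** *For a kernel (5) with central $\lambda$, every dataset has $r\le C_\nu d$, where $C_\nu$ depends only on $\nu$.*

**Corollary 1 (Lossless testing in near-linear time).** *Let $k$ be as in (5) with central $\lambda$, and let $\zeta\in(0,1)$. Set $4^{\mathfrak g}=d\log(em)/\zeta^4$ and $\delta=\zeta/2$. Then STC runs in $\widetilde O(\mathcal BNd/\zeta^4)$ time and, on every dataset,*
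$$\Pr(\hat p\ne p)\le C'_\nu\,\mathcal B\big(\zeta+(d/m)^{1/9}\big).$$

For any $\mathbb P$ and $\mathbb Q$, the rejection probabilities of the two tests thus differ by at most this amount, plus the probability that $\lambda$ is not central. Taking $\zeta=1/\log(em)$ gives the result in the abstract. A similar statement holds for every translation-invariant kernel.

**Corollary 2 (Fixed kernels).** *If $k$ is chosen independently of the data, the rejection probabilities of STC and the complete test differ by at most $C\mathcal B\,\eta(h(\bar{\mathbb P})^{-2})$. Moreover, $h(\bar{\mathbb P})\ge h(\mathbb Q)/2$.*

For example, fix $k$, $\mathcal B$ and any $\mathbb Q$ with $h(\mathbb Q)>0$. The choice $2^{\mathfrak g}=\log(em)$, $\delta=1/m$ gives near-linear time, and the power difference vanishes uniformly over all $\mathbb P$.

## 4 STC Below the Worst-case Boundary

We now give explicit separation conditions, with no restriction on the dimension or effective rank, and then a matching runtime lower bound.

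**Theorem 2 (Power of STC).** *Let $k$ be chosen independently of the data, and let $\alpha,\beta\in(0,1)$, $\mathcal B\ge1/\alpha-1$ and $\delta\le\alpha\beta/8$. STC has power at least $1-\beta$ if either*

*(a)* $\ \mathrm{MMD}(\mathbb P,\mathbb Q)\ge\dfrac{4+5\sqrt{\log(8/(\alpha\beta))}}{\sqrt m}$, *or*

*(b)* $\ m=n$ *and* $\ \mathrm{MMD}^2(\mathbb P,\mathbb Q)\ge\dfrac{1280}{\alpha\beta}\cdot\dfrac{h(\bar{\mathbb P})+2^{-\mathfrak g}}{m}$.

*The same conclusions hold for the complete test.*

Part (a) recovers (1) with no inflation factor, already at $\mathfrak g=0$. Part (b) goes below that boundary. For radial kernels, we may take $2^{\mathfrak g}=\sqrt d$ and keep the runtime $\widetilde O(\mathcal BNd)$. The next result shows that the resulting gain of $d^{1/4}$ occurs and cannot be obtained faster.

**Proposition 2 (Runtime lower bound).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $A=10^4/(\alpha\beta)$, $m=n\ge4A$ and $\theta^2=A/(m\sqrt d)$. Let $k(x,y)=e^{-\|x-y\|^2/(2d)}$ and let $\mathbb P$ be uniform on $\{\pm1\}^d$. For $s\in\{\pm1\}^d$, let $\mathbb Q_s$ be the product distribution on $\{\pm1\}^d$ with mean $\theta s$.*

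*(a) We have $\mathrm{MMD}(\mathbb P,\mathbb Q_s)\le\sqrt A\,d^{-1/4}m^{-1/2}$. With $2^{\mathfrak g}=\sqrt d$ and $\mathcal B,\delta$ as in Thm. 2, both STC and the complete test have power at least $1-\beta$ against every $\mathbb Q_s$.*

*(b) Suppose a randomized level-$\alpha$ test has this power and adaptively reads at most $q$ coordinates of the data. Then $q\ge c_{\alpha,\beta}\,md$ for a constant $c_{\alpha,\beta}>0$.*

## 5 Connections and Conclusions

For standard radial kernels with the median heuristic and $d=o(m)$, the output of the MMD permutation test can be obtained in roughly the time needed to read the data. Several limitations remain. Unlike CTT, our estimator needs a spectral measure rather than kernel evaluations alone. Its cost is multiplied by $\mathcal B$, which the binned permutations of Domingo-Enrich et al. (2023, 2025) avoid by testing against a different reference distribution. For $d\gtrsim m$, Cor. 1 is uninformative, although Thm. 2 still applies. Very small bandwidths can make $r$ much larger than $d$. Finally, we have not optimized constants or logarithmic factors, and we report no experiments.

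# Appendix

## A Proof of Lem. 1: Fast batches

We use Thm. 1.1 of Courteaut, Johansson and Lambert (2024), which sharpens Johansson (1997). For $K\ge66$, the trace of a Haar-distributed $K\times K$ unitary matrix has a density within $L^1$ distance $19K^{1/4}\sqrt{\log K}/(K+1)!$ of $e^{-|z|^2}/\pi$. In particular, $\sqrt2$ times the real part of the trace is within $2^{-K}$ of $\mathcal N(0,1)$ in total variation.

Let $K=\max(66,\lceil\log_2(16d/\varepsilon^2)\rceil)$. Draw independent Haar unitaries $U_1,\dots,U_d$ and $G_1,\dots,G_{d+L}$. Independently, draw i.i.d. radii $\rho_1,\dots,\rho_L$ from the law of $\|\omega\|$ under $\mu$. Define an $L\times d$ matrix $W$, with rows $W_a$, and the frequencies by
$$W_{ai}=\sqrt2\,\mathrm{Re}\,\mathrm{tr}(U_iG_{a+i}),\qquad\omega_a=\rho_aW_a/\|W_a\|.$$

**Marginals.** For fixed $a$, the matrices $U_iG_{a+i}$ are i.i.d. Haar. So the rows have a common law, are almost surely nonzero, and are within $d2^{-K}\le\varepsilon^2/16$ of $\mathcal N(0,I_d)$ in total variation. An exactly Gaussian row would give $\omega_a\sim\mu$. Hence $d_{\rm TV}(\mu',\mu)\le\varepsilon^2/16$.

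**Pairwise independence.** Fix $a<a'$, and put $B_i=U_iG_{a+i}$ and $Q_i=G_{a+i}^{-1}G_{a'+i}$. The matrices $Q_1,\dots,Q_{i-1}$ and $G_{a+i}$ depend only on those $G_l$ with $l<a'+i$. Hence the $Q_i$ are i.i.d. Haar. Given all the $G_l$, the $B_i$ are also i.i.d. Haar. Thus the $2d$ matrices $B_i,Q_i$ are independent and Haar. By invariance, so are the $2d$ matrices $B_i$ and $B_iQ_i=U_iG_{a'+i}$. Therefore $\omega_a$ and $\omega_{a'}$ are independent.

**Runtime.** Each unitary costs $O(K^3)$ by Gram–Schmidt on a complex Gaussian matrix. Expanding the trace gives $W_{ai}=\sum_{p=1}^{2K^2}u_{i,p}\,g_{a+i,p}$ with real factors. So $Wx$ is a sum of $2K^2$ Hankel matrix-vector products. Squaring the expansion shows that the vector of squared row norms is a sum of $4K^4$ such products. Each product costs $O((d+L)\log(d+L))$ by the fast Fourier transform. ∎

## B Proof of Lem. 2: Quality of CorrectedMMD

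The data are fixed. Let $V=\int|\psi|^2d\mu'$. Since $0\le|\psi|^2\le4$, (2) gives $|V-\mathrm{MMD}^2(\mathbb X,\mathbb Y)|\le\varepsilon^2/4$, and so
$$|\sqrt V-\mathrm{MMD}(\mathbb X,\mathbb Y)|\le\varepsilon/2.\tag{6}$$

**Error at one level.** Fix $\omega$. The real and imaginary parts of $\psi_j$ are each sums of $2^{j+1}$ independent terms with ranges of length $2^{1-j}$. Hoeffding's inequality gives
$$\Pr(|\psi_j-\psi|>\tau_j)\le4e^{-2^j\tau_j^2/8}=4e^{-\Lambda}.$$
Outside this event, $(|\psi|-2\tau_j)_+^2\le H_j\le|\psi|^2$, so $|H_j-|\psi|^2|\le4\tau_j|\psi|$. Both $H_j$ and $|\psi|^2$ always lie in $[0,4]$. Averaging over $\omega\sim\mu'$ yields
$$e_j:=\mathbb E(H_j-|\psi|^2)^2\le128\Lambda V2^{-j}+64e^{-\Lambda},$$
$$\mathbb EF_j^2\le2e_j+2e_{j-1}\le768\Lambda V2^{-j}+256e^{-\Lambda}.$$

**Mean and variance.** Let $\bar H_J(\omega)$ be the mean of $H_J(\omega,\mathcal S)$ over $\mathcal S$. We have $H_0=0$ because $\tau_0\ge2$. The sum (4) therefore telescopes in conditional expectation:
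$$\mathbb E[\hat V\mid\Omega_0]=\int\bar H_J\,d\mu'+\Omega_0\big[|\psi|^2-\bar H_J\big].$$
Thus $\mathbb E\hat V=V$. By pairwise independence and Jensen's inequality, $\mathrm{Var}(\mathbb E[\hat V\mid\Omega_0])\le e_J/L$.

Given $\Omega_0$, the differences in (4) are independent. Given $\mathcal S_{jt}$, the two terms of the $(j,t)$ difference are i.i.d., and each is an average of $L$ pairwise independent variables. That difference therefore has second moment at most $2\mathbb EF_j^2/L$. The law of total variance gives
$$\mathrm{Var}\,\hat V\le\frac1L\Big(e_J+2\sum_{j=1}^J2^{j-J}\mathbb EF_j^2\Big)\le\frac{1664\,J\Lambda V}{LN}+1088e^{-\Lambda}\le\frac{\varepsilon^2}{32}\Big(V+\frac{\varepsilon^2}4\Big).$$

**Accuracy.** If $|\sqrt{\max(\hat V,0)}-\sqrt V|>\varepsilon/2$, then
$$(\hat V-V)^2>\frac{\varepsilon^2}4\max\Big(V,\frac{\varepsilon^2}4\Big)\ge\frac{\varepsilon^2}8\Big(V+\frac{\varepsilon^2}4\Big).$$
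By Chebyshev's inequality, this has probability at most $1/4$. With (6), each copy is $\varepsilon$-accurate with probability at least $3/4$. The median of $T$ copies then fails with probability at most $e^{-T/8}\le\delta$.

**Runtime.** One copy generates at most $2N$ batches and performs $N+4J2^J$ batch evaluations. Each of these operations costs $\widetilde O(d+L)$ for radial $k$ and $O(dL)$ in general. The claim follows from $NL=\widetilde O(N+\varepsilon^{-2})$. ∎

## C Proof of Prop. 1: Exactness of STC

Condition on the unordered pooled sample and on $k$. Under the null, the observed ordering and the $\mathcal B$ permuted orderings are i.i.d. uniform, so $\hat M_0,\dots,\hat M_{\mathcal B}$ are i.i.d. Given their multiset of values, $\hat M_0$ is a uniform draw from it. Formula (3) is then the randomized probability integral transform of $-\hat M_0$, which is uniform on $(0,1)$. ∎

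## D Proof of Thm. 1: STC reproduces the complete test

The data are fixed throughout this section.

### D.1 Representing a permutation by signs

We use the pairing device of Kim, Balakrishnan and Wasserman (2022), which also appears in the analysis of CTT. Draw distinct indices $a_1,b_1,\dots,a_m,b_m$ uniformly from $\{1,\dots,N\}$, together with independent uniform signs $\sigma_1,\dots,\sigma_m$. Put $a_l$ in the first group if $\sigma_l=1$, and $b_l$ otherwise. All remaining indices form the second group. The first group is a uniform $m$-subset.

Let $D$ be the difference between the group means of $\varphi$, so that $\|D\|$ has the law of $M_1$. With $\xi_l=\varphi(Z_{a_l})-\varphi(Z_{b_l})$ and $\gamma=1/m+1/n$,
$$D=c+\frac\gamma2\sum_l\sigma_l\xi_l,\qquad c=\mathbb E[D\mid\text{pairs}].\tag{7}$$

The following bounds are standard (see, e.g., Kim and Schrab, 2023).

**Lemma 4 (Permutation tails).** *We have $\mathbb EM_1^2\le4/m$, and $\Pr(M_1>2/\sqrt m+u)\le e^{-mu^2/8}$ for $u\ge0$.*

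*Proof.* Given the first group, the partner of each of its members is uniform on the second group. So $D$ is a conditional expectation of $D'=m^{-1}\sum_l\sigma_l\xi_l$. Given the pairs, $\mathbb E\|D'\|^2\le4/m$, and changing one sign changes $\|D'\|$ by at most $4/m$. Jensen's inequality gives the first claim. Together with the bounded differences bound, it also gives $\mathbb Ee^{t\|D\|}\le e^{2t/\sqrt m+2t^2/m}$ for $t\ge0$. Take $t=mu/4$. ∎

### D.2 Small-ball probabilities of quadratic polynomials

**Lemma 5.** *Let $q(\sigma)=q_0+\sum_lq_l\sigma_l+\sum_{l<l'}A_{ll'}\sigma_l\sigma_{l'}$ have variance $v^2>0$. Put $A_{l'l}=A_{ll'}$, $I_l=q_l^2+\sum_{l'\ne l}A_{ll'}^2$ and $I=\max_lI_l$. For all $u>0$,*
$$\Pr(|q(\sigma)|\le u)\le C(u/v)^{1/2}+C(I/v^2)^{1/9}.$$

*Proof.* This is the argument of Mossel, O'Donnell and Oleszkiewicz (2010). Scale so that $v=1$, and let $G$ be a standard Gaussian vector. We use two known facts about multilinear polynomials of degree at most two.

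- The invariance principle (O'Donnell, 2014, Sec. 11.6) states that $|\mathbb E\chi(q(\sigma))-\mathbb E\chi(q(G))|\le C\|\chi^{(4)}\|_\infty\sum_lI_l^2$ for every $C^4$ function $\chi$.
- Carbery and Wright (2001) show that $\Pr(|q(G)|\le w)\le C\big(w/\sqrt{\mathbb Eq(G)^2}\big)^{1/2}$.

Here $\sum_lI_l\le2$ and $\mathbb Eq(G)^2\ge1$. Take $w=\max(u,I^{2/9})$, and choose $\chi$ between $\mathbf 1_{[-w,w]}$ and $\mathbf 1_{[-2w,2w]}$ with $\|\chi^{(4)}\|_\infty\le Cw^{-4}$. The probability is at most $C\sqrt w+CIw^{-4}$, which gives the claim. ∎

### D.3 Anti-concentration of the permutation distribution

**Lemma 6.** *For all $t\in\mathbb R$ and $u>0$,*
$$\Pr(|M_1^2-t|\le u)\le C(um\sqrt r)^{1/2}+C(r/m)^{1/9}.$$

*Proof.* We may assume $m\ge24r$, since the bound is otherwise trivial. Then $N\ge48r\ge48$. Given the pairs, (7) shows that $q=2(\|D\|^2-t)/\gamma^2$ has the form in Lem. 5, with
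$$A_{ll'}=\langle\xi_l,\xi_{l'}\rangle,\qquad q_l=2\langle c,\xi_l\rangle/\gamma.$$

**Influences.** Since $\|\xi_l\|\le2$ and $\gamma\ge1/m$, we have $I\le16m^2\|c\|^2+16m$. Jensen's inequality and Lem. 4 give $\mathbb E\|c\|^2\le4/m$. Hence $\mathbb EI\le80m$.

**Variance.** We have $v^2\ge S:=\sum_{l<l'}A_{ll'}^2$. Let $\varrho=\mathbb EA_{12}^2$. If the four indices defining $A_{12}$ were drawn with replacement, this mean would be $\|2\Sigma_{\hat{\mathbb P}}\|_{\rm HS}^2=4/r$. Such indices collide with probability at most $6/N$, and $A_{12}^2\le16$. Thus
$$\varrho\ge4/r-96/N\ge2/r.$$

Each set $\{l,l'\}$ intersects at most $2m$ such sets, and the product of the two corresponding terms of $S$ has mean at most $16\varrho$. For disjoint sets, note that a uniform quadruple of distinct indices avoids four given indices with probability at least $1-16/N$. Therefore
$$\mathbb E[A_{12}^2A_{34}^2]\le\frac{\varrho^2}{1-16/N}\le\varrho^2(1+32/N).$$
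With $\mathbb ES=\binom m2\varrho$, we obtain
$$\frac{\mathrm{Var}\,S}{(\mathbb ES)^2}\le\frac{32m}{\binom m2\varrho}+\frac{32}N\le\frac{Cr}m.$$
By Chebyshev's inequality, $v^2\ge\mathbb ES/2\ge m^2/(4r)$ except with probability $Cr/m$.

**Conclusion.** On this event, apply Lem. 5 conditionally on the pairs, with radius $2u/\gamma^2\le2um^2$. Averaging over the pairs bounds the desired probability by
$$Cr/m+C(um\sqrt r)^{1/2}+C\,\mathbb E\big[(4rI/m^2)^{1/9}\big].$$
The last expectation is at most $(320r/m)^{1/9}$ by Jensen's inequality. ∎

### D.4 Concluding the proof of Thm. 1

Let $t_*=(2+\sqrt{8\log m})/\sqrt m$, so that $\Pr(M_1>t_*)\le1/m$ by Lem. 4. If $M_1\le t_*$ and $|M_1-M_0|\le2\varepsilon$, then
$$|M_1^2-M_0^2|\le4\varepsilon(t_*+\varepsilon)\le C2^{-\mathfrak g}\sqrt{\log m}/m.$$
The value $M_0$ is fixed and $r\ge1$, so Lem. 6 gives
$$\Pr(|M_1-M_0|\le2\varepsilon)\le C(r\log m/4^{\mathfrak g})^{1/4}+C(r/m)^{1/9}.$$

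Call $b\ge1$ *bad* if $\hat M_b-\hat M_0$ and $M_b-M_0$ have different signs in $\{-1,0,1\}$. This requires either $|M_b-M_0|\le2\varepsilon$ or an error above $\varepsilon$ in one of the two estimates. So each $b$ is bad with probability at most $\eta(r)$. By (3), $(\mathcal B+1)|\hat p-p|$ is at most the number of bad indices. Taking expectations proves the first claim, and a union bound proves the second. ∎

## E Proofs of Lem. 3 and Cors. 1 and 2

**Proof of Lem. 3.** Scale so that $\lambda=1$. By centrality and averaging, some data point has at least a quarter of the data within distance one. Translate that point to the origin.

For any $x$, two points at distance at least one cannot both lie at distance less than $1/2$ from $x$. Centrality and a union bound therefore give $\Pr(\|Z'-x\|\ge1/2)\ge1/8$. Hence
$$\Pr\big(\|Z\|\le1,\ \|Z-Z'\|\ge\tfrac12\big)\ge\tfrac1{32}.\tag{8}$$

Define $g_t(x)=e^{-t\|x\|^2}(1,\sqrt{2t}\,x)\in\mathbb R^{d+1}$ and $g=\int g_t\,d\nu(t)$. Expanding $e^{2tx^\top y}$ as a power series shows that $e^{-t\|x-y\|^2}-g_t(x)^\top g_t(y)$ is a positive semidefinite kernel. For $w\in\mathbb R^N$, Jensen's inequality then gives
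$$w^\top\mathbf Kw\ge\int\Big\|\sum_iw_ig_t(Z_i)\Big\|^2d\nu(t)\ge\Big\|\sum_iw_ig(Z_i)\Big\|^2.$$
Thus $\Pi\mathbf K\Pi\succeq\Pi\mathbf G\Pi\succeq0$, where the Gram matrix $\mathbf G$ of the $g(Z_i)$ has rank at most $d+1$. It follows that
$$r^{-1/2}=\frac{\|\Pi\mathbf K\Pi\|_F}N\ge\frac{\mathrm{tr}(\Pi\mathbf G\Pi)}{N\sqrt{d+1}}=\frac{\mathbb E\|g(Z)-g(Z')\|^2}{2\sqrt{d+1}}.\tag{9}$$

Let $c_\nu$ be the infimum of $\|g(x)-g(y)\|$ over $\|x\|\le1$ and $\|x-y\|\ge1/2$ in dimension two. This distance depends only on $\|x\|$, $\|y\|$ and $x^\top y$, so $c_\nu$ is a lower bound in every dimension.

We check that $c_\nu>0$. The map $g$ is continuous by dominated convergence, as $\|g_t\|\le1$. Its first coordinate is a strictly decreasing function $f(\|x\|)$. For $x\ne0$, its remaining coordinates form a positive multiple of $x$. So $g$ is injective, and the infimum restricted to $\|y\|\le2$ is positive by compactness. For $\|y\|>2$, the distance is at least $f(1)-f(2)>0$.

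Now (8) and (9) give $r\le64^2(d+1)/c_\nu^4$. ∎

**Proof of Cor. 1.** Substitute Lem. 3 and the stated parameters into Thm. 1 and the runtime of Alg. 2. ∎

**Proof of Cor. 2.** The pooled averages of $\varphi$ and $\varphi\otimes\varphi$ are unbiased for their means under $\bar{\mathbb P}$. Each has mean squared error at most $1/N$. Also $\|x\otimes x-y\otimes y\|_{\rm HS}\le2\|x-y\|$ on the unit ball. Hence $\mathbb E\|\Sigma_{\hat{\mathbb P}}-\Sigma_{\bar{\mathbb P}}\|_{\rm HS}^2\le9/N$.

With $\bar r=h(\bar{\mathbb P})^{-2}$, Markov's inequality gives
$$\Pr(r>4\bar r)\le\min(1,36\bar r/N)\le C(\bar r/m)^{1/9}.$$
Apply Thm. 1 on the complementary event. The last claim follows from $\Sigma_{\bar{\mathbb P}}\succeq(n/N)\Sigma_{\mathbb Q}\succeq\Sigma_{\mathbb Q}/2$. ∎

## F Proof of Thm. 2: Power of STC

Let $E=\#\{b\ge1:\hat M_b\ge\hat M_0\}$. Since $\hat p\le(E+1)/(\mathcal B+1)$, acceptance requires $E\ge\lfloor\alpha(\mathcal B+1)\rfloor\ge\alpha(\mathcal B+1)/2$. Markov's inequality and Lem. 2 give
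$$\Pr(\text{accept})\le\frac2\alpha\Big(2\delta+\Pr(M_0\le M_1+2\varepsilon)\Big).$$
The same bound holds for the complete test. So it suffices to show that
$$\Pr(M_0\le M_1+2\varepsilon)\le\alpha\beta/4.\tag{10}$$
Write $w=\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi$ and $\Delta=\|w\|$.

**Part (a).** Let $\ell=\log(8/(\alpha\beta))$. Projecting the difference of sample means onto $w/\Delta$ and applying Hoeffding's inequality gives $\Pr(M_0<\Delta-u)\le e^{-mu^2/4}$. With Lem. 4, we get, except with probability $2e^{-\ell}=\alpha\beta/4$,
$$M_0-M_1\ge\Delta-\frac{2+(2+\sqrt8)\sqrt\ell}{\sqrt m}>\frac2{\sqrt m}\ge2\varepsilon.$$

**Part (b).** Put $h=h(\bar{\mathbb P})$, $\kappa=(h+2^{-\mathfrak g})/(m\Delta^2)\le\alpha\beta/1280$, and $\tilde\varphi_i=\varphi(Z_i)-\mathbb E_{\bar{\mathbb P}}\varphi$. Define $T_b=M_b^2-m^{-2}\sum_i\|\tilde\varphi_i\|^2$. The event in (10) implies
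$$T_0\le|T_1|+4\varepsilon M_1+4\varepsilon^2.\tag{11}$$

*The observed statistic.* Write $\tilde\varphi_i=w/2+v_i$ for $i\le m$ and $-\tilde\varphi_i=w/2+v_i$ for $i>m$. The $v_i$ are independent and centered, and $\sum_i\mathrm{Cov}(v_i)\preceq N\Sigma_{\bar{\mathbb P}}$. Then
$$m^2T_0=\frac{N(N-1)}4\Delta^2+(N-1)\sum_i\langle v_i,w\rangle+\sum_{i\ne j}\langle v_i,v_j\rangle.$$
The last two terms are centered and uncorrelated, with variances at most $N^3h\Delta^2$ and $2N^2h^2$. So $\mathbb ET_0\ge\Delta^2/2$ and $\mathrm{Var}\,T_0\le8(\kappa+\kappa^2)\Delta^4$. Chebyshev's inequality gives $\Pr(T_0\le\Delta^2/4)\le256\kappa$.

*The permuted statistic.* When $m=n$, we have $c=0$ in (7). Therefore
$$m^2T_1=\sum_{l\ne l'}\sigma_l\sigma_{l'}\langle\xi_l,\xi_{l'}\rangle-2\sum_l\langle\tilde\varphi_{a_l},\tilde\varphi_{b_l}\rangle.$$
Since $\mathbb P,\mathbb Q\le2\bar{\mathbb P}$, each $\langle\tilde\varphi_i,\tilde\varphi_j\rangle$ with $i\ne j$ has $L^2$ norm at most $2h$. So $\langle\xi_l,\xi_{l'}\rangle$ has $L^2$ norm at most $8h$. By orthogonality of the sign products, the first term has $L^2$ norm at most $8\sqrt2\,mh$. The second has $L^2$ norm at most $4mh$. Thus $\mathbb E|T_1|\le16h/m$.

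By Lem. 4, the right side of (11) has mean at most $(16h+12\cdot2^{-\mathfrak g})/m\le16\kappa\Delta^2$. It exceeds $\Delta^2/4$ with probability at most $64\kappa$. Hence (11) has probability at most $320\kappa\le\alpha\beta/4$. ∎

## G Proof of Prop. 2: Runtime lower bound

We take $\theta>0$. The assumption $m\ge4A$ gives $\theta\le1/2$ and $\theta^4\le1/d$.

**Part (a).** On the cube,
$$k(x,y)=e^{x^\top y/d-1}=e^{-1}\prod_i\big(\cosh\tfrac1d+x_iy_i\sinh\tfrac1d\big).$$
Taking expectations gives
$$\mathrm{MMD}^2(\mathbb P,\mathbb Q_s)=e^{-1}\Big[\big(\cosh\tfrac1d+\theta^2\sinh\tfrac1d\big)^d-\cosh^d\tfrac1d\Big].$$
This is at least $\theta^2/e$, by keeping only the term linear in $\theta^2$. It is at most $\theta^2$, because it is convex in $\theta^2$, vanishes at $0$ and is at most one at $1$.

Let $Z,Z'\sim\bar{\mathbb P}$ be independent. Then $h(\bar{\mathbb P})$ is the $L^2$ norm of the doubly centered kernel. Double centering is an orthogonal projection that annihilates constants. Also $|e^{u-1}-e^{-1}|\le|u|$ for $|u|\le1$. Hence
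$$h(\bar{\mathbb P})^2\le\mathbb E\big(k(Z,Z')-e^{-1}\big)^2\le\frac{\mathbb E(Z^\top Z')^2}{d^2}\le\frac1d+\frac{\theta^4}4\le\frac2d.$$
Since $1280\,e\,(\sqrt2+1)<10^4$, Thm. 2(b) applies.

**Part (b).** We use the usual mixture method. Reveal $\mathbb X$ for free, and condition on it and on the test's random seed. We may assume that no entry of $\mathbb Y$ is read twice. Let $\mathsf P_0$ be the law of the transcript when $\mathbb Q=\mathbb P$. Let $\mathsf P_1$ be its law when $\mathbb Q=\mathbb Q_s$ with $s$ uniform.

Suppose the next query concerns coordinate $i$, and let $S_i$ be the sum of the earlier answers in that coordinate. Under $\mathsf P_0$, the answer is a fresh uniform sign. Under $\mathsf P_1$, Bayes' rule gives it the conditional mean
$$z=\theta\tanh(S_i\,\mathrm{artanh}\,\theta),\qquad|z|\le\min(\tfrac12,\,2\theta^2|S_i|).$$
This query contributes $-\frac12\log(1-z^2)\le z^2$ to the chain rule for $\mathrm{KL}(\mathsf P_0\|\mathsf P_1)$.

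Under $\mathsf P_0$, generate the answers in coordinate $i$ from a list of $m$ independent signs. Let $S_i^*$ be the largest absolute partial sum of that list. Doob's inequality gives $\mathbb E(S_i^*)^4\le(4/3)^4\cdot3m^2\le10m^2$. If coordinate $i$ receives $n_i\le m$ queries, then $\sum_in_i^2\le mq$. By the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le4\theta^4\,\mathbb E\sum_in_i(S_i^*)^2\le4\theta^4\sqrt{mq}\,\sqrt{10dm^2}\le13A^2\sqrt{q/(md)}.$$

The same bound holds after averaging over $\mathbb X$ and the seed. The level and power requirements force a total variation distance of at least $1-\alpha-\beta$. Pinsker's inequality gives $2(1-\alpha-\beta)^2\le13A^2\sqrt{q/(md)}$, and so $q\ge c_{\alpha,\beta}\,md$. ∎
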